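\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Higher Order Langevin Dynamics Selects Which Sample to Copy\\ Before It Sees the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-Order Langevin Dynamics (HOLD) attaches random auxiliary variables to each training image. A recent analysis of memorization draws these variables once per image and derives the resulting optimal empirical score. We ask what decides which of the $N$ training images the deterministic sampler then reproduces from a given seed: the images, or their auxiliary variables? We show that, in dimension at least polylogarithmic in $N$, the answer changes at model order $n\asymp\log\log N$. When $n\gg\log\log N$, the images are irrelevant. One may replace all of them, and with probability tending to one the same seed still selects the same training index. The choice is locked in while the signal of the images is exponentially small in $n$. When $n\le(1-\eta)\log_4\log N$, redrawing Gaussian images changes the selected index with probability tending to one. The mechanism is that the low-pass filter of HOLD comes with an all-pass filter of twice the delay, and the auxiliary variables last as long as the latter.
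\end{abstract}

\section{Introduction}

Diffusion models \cite{song} generate data by reversing a noising process. With the score that minimizes the empirical training loss, the probability flow ODE ends at a training sample \cite{karras,baptista}. A fully memorizing model is therefore a lookup table from seeds to training indices. In a standard model, this table is determined by the geometry of the images.

Several works study when the choice is made. Biroli et al.\ \cite{biroli} use the random energy model to describe a backward process that first resolves the coarse structure of the data and later collapses onto one sample. Li and Chen \cite{li} bound the time windows in which features emerge. Such analyses concern marginal laws or the stochastic sampler. The ODE has the same marginals but links noise levels differently \cite{khilar}, so they do not describe its lookup table. Empirically, independently trained models tend to send the same seed to the same image \cite{zhang}, and conditioning on random labels promotes memorization \cite{gu}.

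A separate line of work adds velocity, acceleration and higher variables to the forward process \cite{cld,hold,nold}. If these are redrawn at each training step, the optimal denoiser is a first-order denoiser applied to a linear combination of the variables \cite{tada}. Sterling, Bugallo and Tirer \cite{source} show that HOLD passes the score through a low-pass filter, and observe less memorization at higher orders. Their optimal empirical score uses auxiliary variables that are \emph{frozen}, that is, drawn once per image. They treat freezing as a technical approximation, and argue that the extra random coordinates make the score harder to learn.

In this paper, we ask what the frozen variables do once that score has been learned. First, we show that they outlive the data in the forward process. Then we prove that for $n\gg\log\log N$ they take over the lookup table, which becomes independent of the images. The sequence of events in \cite{biroli} is thereby reversed: collapse comes before any feature of the data is detectable. Finally, we show that the order $\log\log N$ is necessary. To our knowledge, the seed-to-sample map of HOLD has not been analyzed before.

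\section{Background}

\subsection{Overview of HOLD}

We follow \cite{nold,source} and rescale so that $L^{-1}=1$. The state is a matrix $u\in\R^{n\times h}$ whose first row is the data variable. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product. The forward process is
\[
du_t=Fu_t\,dt+b\,dB_t^T,\qquad
F=\sum_{i=1}^{n-1}\gamma_i(e_ie_{i+1}^T-e_{i+1}e_i^T)-\xi e_ne_n^T,\qquad b=\sqrt{2\xi}\,e_n,
\]
where $B$ is a Brownian motion in $\R^h$. Thus $F+F^T=-bb^T$, and $J=F+\frac12bb^T$ is skew-symmetric. Except in Proposition~\ref{prop:double}, we use the critically damped parameters of \cite{nold}, for which
\[
\det(sI-F)=(s+\lambda)^n,\qquad \lambda=\sqrt{2n-3},\qquad \xi=n\lambda .
\]
Let $E_t=e^{Ft}$. Given $u_0$, the state $u_t$ is Gaussian with mean $E_tu_0$ and independent columns of covariance $\Sigma_t=I-E_tE_t^T$. The projection onto the auxiliary coordinates is $\Pi=I-e_1e_1^T$.

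\subsection{The optimal empirical score and the selected index}

Let $X=(x_1,\dots,x_N)$ be the training images, with $n,N\ge2$. Their frozen auxiliary variables, which we call \emph{keys}, are independent matrices $v_k\in\R^{n\times h}$ with first row zero and all other entries i.i.d.\ $\mathcal N(0,\alpha)$, where $\alpha>0$. Set $u^{(k)}=v_k+e_1x_k^T$. With the score of \cite[Proposition 1]{source}, the probability flow ODE is
\begin{equation}\label{eq:ode}
\dot u_t=Fu_t+\tfrac12bb^T\Sigma_t^{-1}\Big(u_t-E_t\sum_kw_k(t)u^{(k)}\Big),\qquad
w_k(t)\propto e^{-\frac12|\Sigma_t^{-1/2}(u_t-E_tu^{(k)})|^2},
\end{equation}
with $\sum_kw_k=1$. It is run backward from an independent standard Gaussian seed $u_T$. We set $K(X)=k$ if $u_t\to u^{(k)}$ as $t\downarrow0$. In particular, $K(0)$ is the index selected when all images are blank. Different training sets are always compared with the same keys and the same seed.

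Define
\[
\ell=\log(4nN),\qquad S(t)=|E_t|^2,\qquad g(t)=|E_t^Tb|,\qquad \rho(t)=\alpha hS(t).
\]
Then $\dot S=-g^2$, and $g$ is positive and nonincreasing. Constants $c,C>0$ depend only on $\alpha$ and on the parameters $R,\eta$ below, and may change from line to line. Throughout we assume
\begin{equation}\label{eq:standing}
h\ge C_0(n+\ell)\ell^2,\qquad \rho(T)\le e^{-2\ell},
\end{equation}
for a sufficiently large constant $C_0$. There is no upper bound on $h$. The second condition says that the forward process has mixed by time $T$. Two further times will be used:
\[
t_*=2n/\lambda,\qquad\text{and $t_1$ defined by }\ \rho(t_1)=400\ell .
\]

\section{Theoretical Analysis}

We first compare how long the images and the keys survive in the forward process, and then turn to the sampler.

\subsection{In HOLD the auxiliary variables outlive the data}

The data reach the damped end of the chain through the low-pass filter $(s+\lambda)^{-n}$ of \cite{source}, whose delay is $n/\lambda$. The chain as a whole is governed by the all-pass filter $(s-\lambda)^n/(s+\lambda)^n$, whose delay is $t_*=2n/\lambda$. The following lemma describes what remains after the longer delay.

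\begin{lemma}\label{lem:signal}
There is $\varepsilon\le Ce^{-n/4}$ such that, for all $t\ge t_*$:
\begin{enumerate}
\item[(a)] $S(t_*)\ge cn^{-2/3}$, \ $\frac{\lambda}{3n}S(t)\le g(t)^2\le2\lambda S(t)$, \ and \ $\int_t^\infty g\le\frac{3n}{\lambda}g(t)$;
\item[(b)] $|b^TE_te_1|\le\varepsilon g(t)$ \ and \ $\frac{4^{-n}}{3n}S(t)\le|E_te_1|^2\le\varepsilon^2S(t)$;
\item[(c)] $|E_t^Te^{Js}b|\le C(\log n)\,g(t)$ for every $s\in\R$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{pf:signal}. Part (a) and \eqref{eq:standing} give $t_*\le t_1<T$. Part (b) says that the images carry an exponentially small share of the remaining signal. Part (c) limits the feedback in the sampler. This is needed because the ODE is essentially undamped at these times, so a perturbation keeps circulating in the chain.

The doubling of the delay cannot be avoided by choosing another filter.

\begin{proposition}\label{prop:double}
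For arbitrary couplings $\gamma_i$, friction $\xi>0$ and $t\ge0$,
\[
\|E_{2t}\Pi\|_{\op}^2\ \ge\ \big(2|E_te_1|^2-1\big)_+^2-|E_{2t}e_1|^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{pf:double}. Thus, if the data are almost intact at time $t$ and almost gone at time $2t$, then some combination of the auxiliary variables is almost intact at time $2t$.

\subsection{At high order the selection ignores the images}

The next lemma shows that the sampler makes no further choice after time $t_1$.

\begin{lemma}\label{lem:lock}
Fix points with $\|u^{(k)}\|_{\op}\le C\sqrt h$ and $|E_t(u^{(k)}-u^{(l)})|^2\ge\rho(t)$ for all $k\ne l$ and $t\in[t_*,t_1]$. With probability at least $1-Ce^{-\ell}$ over the seed, the index $K$ is defined and $w_K(t)\ge0.9$ for all $t\le t_1$.
\end{lemma}

The proof is in Appendix~\ref{pf:lock}. We can now state the main result.

\begin{theorem}\label{thm:blind}
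Fix $R>0$ and let
\[
\delta=C\,\frac{\log\log(4N)+\log^2n}{n}.
\]
With probability at least $1-e^{-\ell}$, the keys have the following property. For every training set $X$ with $\max_k|x_k|\le R\sqrt h$, with probability at least $1-\delta$ over the seed, $K(X)$ and $K(0)$ are defined,
\[
K(X)=K(0),
\]
and this index has weight at least $0.9$ in both samplers for all $t\le t_1$.
\end{theorem}

The proof is in Appendix~\ref{pf:blind}. A small image signal is not enough by itself, because the flow amplifies perturbations while it decides. A worst-case estimate bounds the logarithm of the amplification only by a multiple of $\log N$. We show that the flow amplifies essentially only while some individual weight is neither small nor close to one, and that the expected total exposure to this situation is $O(\log\ell)$.

The training set in Theorem~\ref{thm:blind} may be chosen after seeing the keys. The theorem has three consequences.

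\emph{Collapse precedes the data.} For $t\ge t_1$, the forward marginals for $X$ and for blank images are within $Ce^{-n/4}\sqrt\ell$ in total variation, by \eqref{eq:image} below. When $n\gg\log\log N$, no test on $u_{t_1}$ can detect the images, yet the output has already been selected.

\emph{Freezing changes the optimal sampler.} With redrawn auxiliary variables the noise covariance is larger than $\Sigma_t$. Hence \eqref{eq:image} bounds the mutual information between $u_{t_1}$ and the training index by $Ce^{-n/2}\ell$. That sampler also depends only on the unordered training set, so permuting the images never changes its output. With frozen variables, the output is whichever image the permutation places in slot $K(0)$.

\emph{Reproducibility is lost.} Take the same images and seed, but two independent draws of the keys. Given the seed, the two values of $K(0)$ are independent. By exchangeability, each equals a given index with probability at most $1/N$. So the two models select the same index with probability at most $1/N+2\delta+2e^{-\ell}$, in contrast to the behavior reported for standard models in \cite{zhang}.

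\subsection{The order $\log\log N$ is necessary}

\begin{theorem}\label{thm:converse}
Fix $\eta\in(0,1)$ and suppose $4^n\le(\log N)^{1-\eta}$. Let $X$ and $X'$ have i.i.d.\ $\mathcal N(0,\alpha)$ entries, independent of each other and of the keys. With probability at least $1-C/\log N$, the indices $K(X)$ and $K(X')$ are defined and different.
\end{theorem}

The proof is in Appendix~\ref{pf:converse}. A sample is selected only if its correlation with the seed is nearly extreme among the $N$ samples. Redrawing a share of about $4^{-n}$ of its signal destroys this property once $4^{-n}\log N$ is large. These training sets satisfy the hypothesis of Theorem~\ref{thm:blind} with $R=2\sqrt\alpha$ and high probability. For them, the probability of selecting the same index therefore passes from $0$ to $1$ on the scale $n\asymp\log\log N$.

\section{Conclusion}

Under the optimal empirical score, the frozen auxiliary variables of HOLD act as addresses for the training images. Above order $\log\log N$, the seed selects an address, and the image stored there plays no part in the choice.

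The results have limitations. They concern the exact score, continuous time, and a horizon long enough for mixing. They make no claim about trained networks or about the experiments of \cite{source} at orders $2$ and $3$. We determine the order of the threshold but not its constant, and we do not know whether $\log_4\log N$ is sharp. Regarding privacy, the results show that a state with no detectable trace of the images may already be committed to copying one of them.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:signal}}\label{pf:signal}

\begin{proof}
Since $F+F^T=-bb^T$ and $E_t\to0$,
\begin{equation}\label{eq:gramian}
\int_0^\infty E_rbb^TE_r^T\,dr=\int_0^\infty E_r^Tbb^TE_r\,dr=I .
\end{equation}
Put $\kappa(t)=b^TE_tb$ and $f(t)=b^TE_te_1$. Then
\[
g(t)^2=\int_t^\infty\kappa^2,\qquad S(t)=\int_t^\infty g^2,\qquad |E_te_1|^2=\int_t^\infty f^2 .
\]
As $F+bb^T=-F^T$, the matrix determinant lemma gives
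\begin{equation}\label{eq:allpass}
1-b^T(sI-F)^{-1}b=\Big(\frac{s-\lambda}{s+\lambda}\Big)^n=:\mathcal B(s).
\end{equation}
Let $x=2\lambda t$, and let $\mathsf L(x)=\sum_{i<n}\binom n{i+1}(-x)^i/i!$ be the Laguerre polynomial $L^{(1)}_{n-1}$. Then
\[
\kappa(t)=2\lambda e^{-x/2}\mathsf L(x),\qquad f(t)^2=\frac{2\lambda x^{2n-2}e^{-x}}{(2n-2)!}.
\]
The first formula is the inverse Laplace transform of $1-\mathcal B$. For the second, $e_n^TF^je_1=0$ for $j<n-1$, so $f$ is a multiple of $t^{n-1}e^{-\lambda t}$, and $\int_0^\infty f^2=1$.

We use three classical facts from \cite[Theorem 3.3.1, (5.1.2), Theorem 8.22.8]{szego}. The zeros $x_i$ of $\mathsf L$ are real and positive. The function $y=xe^{-x/2}\mathsf L$ satisfies $y''=(\frac14-\frac nx)y$. Finally, $n^{1/3}e^{-2n}|\mathsf L(4n)|\to2^{-4/3}\mathrm{Ai}(0)>0$.

(a) The time $t_*$ corresponds to $x=4n$. On $[4n,\infty)$ the function $y^2$ is convex and tends to zero. It is therefore nonincreasing, and by analyticity it has no zero there. Hence all $x_i<4n$, the function $|\kappa|$ is nonincreasing on $[t_*,\infty)$, and $e^{-2n}|\mathsf L(4n)|\ge cn^{-1/3}$ for all $n\ge2$. The derivative
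\[
\frac{d}{dt}\log|\kappa|=-\lambda+2\lambda\sum_i\frac1{x-x_i}
\]
is at least $-\lambda$ for $x\ge4n$ and at most $-\lambda/2$ for $x\ge8n$. So for $t\ge t_*$ and $r\ge0$,
\[
e^{-\lambda r}\le\frac{|\kappa(t+r)|}{|\kappa(t)|}\le e^{-\frac\lambda2(r-t_*)_+}.
\]
Squaring and integrating in $t$ gives the same bounds for $g(t+r)/g(t)$. The upper bound is at most one, and its integral in $r$ is $(2n+2)/\lambda\le3n/\lambda$. This yields the last two claims of (a), as well as $\kappa^2\le2\lambda g^2$. Consequently $S(t_*)\ge\kappa(t_*)^2/(4\lambda^2)\ge cn^{-2/3}$.

(b) We have
\[
\frac{2\lambda f^2}{\kappa^2}=\binom{2n-2}{n-1}^{-1}\prod_i\Big(\frac{x}{x-x_i}\Big)^2 ,
\]
which is decreasing for $x\ge4n$. Let $\varepsilon^2$ be its value at $x=4n$. By the Chernoff bound,
\[
\varepsilon^2\le Cn^{2/3}\,\mathbb P(\mathrm{Poisson}(4n)=2n-2)\le Cn^{2/3}(2/e)^{2n}\le Ce^{-n/2}.
\]
Thus $4^{-n}\kappa^2/\lambda\le f^2\le\varepsilon^2\kappa^2/(2\lambda)\le\varepsilon^2g^2$. Integrating over $[t,\infty)$ and using (a) gives (b).

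(c) By \eqref{eq:allpass},
\[
\det(sI-J)=\tfrac12(s+\lambda)^n(1+\mathcal B(s)),\qquad b^T(sI-J)^{-1}b=2\,\frac{1-\mathcal B(s)}{1+\mathcal B(s)} .
\]
So $J$ has the simple eigenvalues $i\omega_j$, where $\omega_j=\lambda\cot\vartheta_j$ and $\vartheta_j=(2j-1)\pi/(2n)$ for $1\le j\le n$. Let $q_j$ be orthonormal eigenvectors. Taking residues gives $|q_j^*b|^2=2\lambda/(n\sin^2\vartheta_j)$. From $q_j^*(i\omega_jI-F)=\frac12(q_j^*b)b^T$ we obtain
\[
q_j^*E_{t+r}b=\tfrac12(q_j^*b)\int_0^\infty e^{-i\omega_js}\kappa(t+r+s)\,ds .
\]
If $\omega_j\ne0$, integration by parts and the monotonicity of $\kappa$ bound the integral by $2|\kappa(t+r)|/|\omega_j|$. Then \eqref{eq:gramian} gives $|q_j^*E_t|\le|q_j^*b|\,g(t)/|\omega_j|$. If $\omega_j=0$, then $|q_j^*b||q_j^*E_t|\le\sqrt{2\lambda S(t)/n}\le\sqrt6\,g(t)$. Therefore
\[
|E_t^Te^{Js}b|\le\sum_j|q_j^*b||q_j^*E_t|\le g(t)\Big(\sqrt6+\sum_{j:\,\omega_j\ne0}\frac4{n|\sin2\vartheta_j|}\Big)\le C(\log n)g(t).\qedhere
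\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:double}}\label{pf:double}

\begin{proof}
Let $\mathsf D=\mathrm{diag}(1,-1,1,\dots)$. Then $\mathsf DF\mathsf D=F^T$, so $E_t\mathsf D=\mathsf DE_t^T$. Put $y=E_te_1$, $a=|y|^2$ and $p=E_t^Ty$. We have $p_1=a$, and $|p|^2\le a$ because $E_t$ is a contraction. Hence
\[
a\|E_{2t}\|_{\op}\ge\ip{y}{E_{2t}\mathsf Dy}=\ip{p}{\mathsf Dp}\ge2p_1^2-|p|^2\ge2a^2-a .
\]
It remains to use $\|E_{2t}\|_{\op}^2\le|E_{2t}e_1|^2+\|E_{2t}\Pi\|_{\op}^2$.
\end{proof}

\subsection{Derivation of the whitened flow}\label{sec:white}

\paragraph{Coordinates.}
Let $\Phi$ solve $\dot\Phi=(F+\frac12bb^T\Sigma_t^{-1})\Phi$ with $\Phi_T=\Sigma_T^{1/2}$. Since $\dot\Sigma=F\Sigma+\Sigma F^T+bb^T$, we have $\Phi_t\Phi_t^T=\Sigma_t$. Define
\[
z_t=\Phi_t^{-1}u_t,\quad M_t=\Phi_t^{-1}E_t,\quad m_k(t)=M_tu^{(k)},\quad Q_t=E_t^TE_t,\quad \varphi_t=E_t^T\Sigma_t^{-1}b=(I-Q_t)^{-1}E_t^Tb .
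\]
Direct calculation gives
\begin{equation}\label{eq:M}
\dot M=-\tfrac12\Phi^{-1}b\varphi^T,\qquad M^T\dot M=-\tfrac12\varphi\varphi^T,\qquad
\Gamma_t:=M_t^TM_t=Q_t(I-Q_t)^{-1}=\int_t^\infty\varphi\varphi^T .
\end{equation}
The ODE \eqref{eq:ode} becomes $\dot z_t=\sum_kw_k\dot m_k$, where
\[
w_k=e^{\theta_k}/Z,\qquad \theta_k=\ip{m_k}{z_t}-\tfrac12|m_k|^2,\qquad Z=\sum_ke^{\theta_k}.
\]
Writing $z=z_T$, which does not depend on the training points, we get
\begin{equation}\label{eq:volterra}
\theta_k(t)=\hat\theta_k(t)-\int_t^T\sum_l\ip{m_k(t)}{\dot m_l(s)}\,w_l(s)\,ds,\qquad
\hat\theta_k(t)=\ip{m_k(t)}{z}-\tfrac12|m_k(t)|^2 .
\end{equation}

\paragraph{Laws of the seed.}
The velocity field is smooth, bounded and Lipschitz on compact time intervals in $(0,T]$. By the continuity equation it transports the mixtures $p_t=\frac1N\sum_k\mathcal N(m_k(t),I)$. Suppose $\|u^{(k)}\|_{\op}\le C\sqrt h$. Then $p_T$ and the actual law of $z$ both have relative entropy at most $ChS(T)$ with respect to $\mathcal N(0,I)$. By \eqref{eq:standing} and Pinsker's inequality, \emph{an event may be estimated under any of these three laws of $z$, at a cost of $Ce^{-\ell}$}. Since $Z/N$ is the density of $p_t$ with respect to $\mathcal N(0,I)$,
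\begin{equation}\label{eq:Z}
p_t(Z\le Ne^{-a})\le e^{-a}\qquad(a>0).
\end{equation}

\paragraph{Estimates on $[t_1,T]$.}
By \eqref{eq:standing} with $C_0$ large, $\|Q_t\|_{\op}\le S(t)\le1/n\le\frac12$. Hence $Q\preceq\Gamma\preceq2Q$, $g\le|\varphi|\le2g$ and $|\Phi^{-1}b|^2\le4\xi$. From $\varphi=E^Tb+Q\varphi$ and Lemma~\ref{lem:signal}(b), $|e_1^T\varphi|\le3\varepsilon g$. Together with Lemma~\ref{lem:signal}(a), this gives
\begin{gather}
\sqrt h\,|M|\le C\sqrt\ell,\qquad |\dot M|\le2\sqrt\xi\,g,\qquad
\sqrt{\xi h}\int_{t_1}^Tg\le Cn^{3/2}\sqrt\ell,\qquad hg(t)\int_t^Tg\le Cn\ell,\label{eq:sizes}\\
\sqrt h\,|Me_1|\le C\varepsilon\sqrt\ell,\qquad |\dot Me_1|\le3\varepsilon\sqrt\xi\,g.\label{eq:image}
\end{gather}
We also claim that, for $t_1\le t\le s\le T$,
\begin{equation}\label{eq:kernel}
|M_t^T\dot M_s|\le CA(t,s)\,g(t)g(s),\qquad A(t,s)=\min\{\log n,\ 1+\xi(s-t)\}.
\end{equation}
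The second bound in the minimum follows from $M_t^T\dot M_s=M_s^T\dot M_s+(M_t-M_s)^T\dot M_s$, \eqref{eq:M} and \eqref{eq:sizes}. For the first, let $\psi_t=\Phi_t\Phi_s^{-1}b$. Then
\[
M_t^T\dot M_s=-\tfrac12(I-Q_t)^{-1}E_t^T\psi_t\,\varphi_s^T,\qquad
\dot\psi=J\psi+\tfrac12b\varphi^TE^T\psi,\qquad \psi_s=b .
\]
Put $y(t)=|E_t^T\psi_t|/g(t)$. Duhamel's formula and Lemma~\ref{lem:signal}(c) give $y(t)\le C(\log n)(1+\int_t^sg^2y)$. As $\int_t^sg^2\le1/n$, Gr\"onwall's inequality gives $y\le C\log n$, which proves \eqref{eq:kernel}.

\paragraph{Near-orthogonality.}
A standard Gaussian $d\times h$ matrix $G$ satisfies $\|GG^T/h-I\|_{\op}\le C(\sqrt d+a)/\sqrt h$ with probability at least $1-2e^{-a^2}$, provided $\sqrt d+a\le\sqrt h$ \cite[Theorem 4.6.1]{vershynin}. Apply this with $a^2=3\ell$ to the nonzero rows of each pair of keys. By \eqref{eq:standing}, with probability at least $1-e^{-\ell}$,
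\begin{equation}\label{eq:gram}
\|v_lv_k^T-\alpha h\,\mathbf 1_{k=l}\Pi\|_{\op}\le\alpha h/\ell\qquad\text{for all }k,l .
\end{equation}
For the Gaussian images of Theorem~\ref{thm:converse}, the same holds with $u^{(k)}$ and $I$ in place of $v_k$ and $\Pi$. The matrix in \eqref{eq:kernel} has rank one, so its nuclear and Frobenius norms agree. For blank or Gaussian images we conclude that
\begin{equation}\label{eq:diag}
|\ip{m_k(t)}{\dot m_l(s)}|\le CA(t,s)\,h\,g(t)g(s)\,(\mathbf 1_{k=l}+1/\ell).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lock}}\label{pf:lock}

\begin{proof}
We may assume that $\ell$ is large. For $k\ne l$, put $\Delta=m_l-m_k$ and $d=|\Delta|$, and let $V_t=b^T\Sigma_t^{-1}b$. By \eqref{eq:M}, $d$ is nonincreasing and $|\dot\Delta|^2=\frac14V\,|(d^2)'|$. Since $\Gamma\succeq Q$, we have $d^2\ge\rho$ on $[t_*,t_1]$, and so $d^2\ge400\ell$ on $(0,t_1]$.

\emph{Step 1: an integral bound.}
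We have $V_t=\sup_y(y^Tb)^2/\int_0^t(y^TE_sb)^2ds$, and $y^TE_sb=e^{-\lambda s}p(s)$ for a polynomial $p$ of degree less than $n$. Expansion in Legendre polynomials gives $p(0)^2\le n^2\tau^{-1}\int_0^\tau p^2$. Taking $\tau=\min(t,1/\lambda)$ yields $V_t\le e^2n^2\max(\lambda,1/t)$.

For $t\le1/(2\xi)$, we have $Q_t\succeq e^{-2\xi t}I$, so $\Gamma_t\succeq(4\xi t)^{-1}I$ and $d^2\ge(4\xi t)^{-1}$. This range contributes at most $Cn^2$ to $\int e^{-d^2/40}V\,dt$. For larger $t$, we have $V_t\le Cn^2\xi$. Moreover, $|\dot\rho|\ge\lambda\rho/(3n)$ on $[t_*,t_1]$, so
\[
\int_0^{t_1}e^{-d^2/40}dt\le t_*+\int_{t_*}^{t_1}e^{-\rho/40}dt\le Cn/\lambda .
\]
Hence $\int_0^{t_1}e^{-d^2/40}V\,dt\le Cn^4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:flux}
\int_0^{t_1}e^{-d^2/40}|\dot\Delta|\,dt\le Cn^2\Big(\int_{400\ell}^\infty e^{-a/40}da\Big)^{1/2}\le Ce^{-3\ell}.
\end{equation}

\emph{Step 2: trapping.}
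Under the mixture law, $z_{t_1}=m_k(t_1)+\zeta$, with $k$ uniform and $\zeta$ an independent standard Gaussian. Condition on $k$. For $l\neq k$, let $\chi=\exp(\ip{\zeta}{\Delta}/4-d^2/16)$. Shifting $\zeta$ by $\Delta/4$ shows that
\[
\E\chi=e^{-d^2/32},\qquad \E|\dot\chi|\le e^{-d^2/32}\big(\tfrac14+\tfrac d{16}\big)|\dot\Delta|\le Ce^{-d^2/40}|\dot\Delta| .
\]
By \eqref{eq:flux}, $\E\sup_{t\le t_1}\chi\le Ce^{-3\ell}$. Thus, with probability at least $1-Ce^{-2\ell}$, we have $\ip{\zeta}{\Delta}\le d^2/4$ for all $l\ne k$ and all $t\le t_1$.

On this event let $r_t=z_t-m_k(t)$. As long as $|r_t-\zeta|\le1$,
\[
w_l\le w_l/w_k=e^{\ip{r_t}{\Delta}-d^2/2}\le e^{-d^2/8}\qquad(l\ne k).
\]
Since $\dot r=\sum_{l\ne k}w_l(\dot m_l-\dot m_k)$, the bound \eqref{eq:flux} then gives $|r_t-\zeta|\le CNe^{-3\ell}\le\frac12$. By continuity, these bounds hold on all of $(0,t_1]$. Therefore $w_k\ge1-Ne^{-50\ell}\ge0.9$. Finally, $u_t-E_tu^{(k)}=\Phi_tr_t\to0$ as $t\downarrow0$, because $\Phi_t\Phi_t^T=\Sigma_t\to0$.
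\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}\label{pf:blind}

Fix keys satisfying \eqref{eq:gram}. We may assume that $n$ is large and that $\log\ell\le cn$ for a small $c$, since otherwise $\delta\ge1$. Unprimed quantities refer to blank images, and primed quantities refer to $X$. We first bound the indecision of the blank sampler,
\[
\mu(t)=\max_kw_k(t)(1-w_k(t)).
\]

\begin{lemma}\label{lem:undecided}
There is a deterministic, possibly empty interval $W\subset[t_1,T]$ of length at most $C/\xi$ such that, under the mixture law,
\[
\E\int_{t_1}^T\mu\,|\dot\rho|\,dt\le C\log\ell,\qquad
\E\int_{[t_1,T]\setminus W}\mu\,|\dot\rho|\,dt\le C\log n .
\]
\end{lemma}

\begin{proof}
Both expectations involve only one-time marginals. For the first, we may therefore replace the ODE by a filtering process and use a potential function, as in stochastic localization \cite{eldan}.

Let $a_k(s)=v_k^T\varphi_s\in\R^h$ and let $k_\circ$ be a uniform index. Observe $dY_s=a_{k_\circ}(s)ds+dB_s$ for $s\in[t,\infty)$. By \eqref{eq:M}, $\int_t^\infty\ip{a_k}{a_l}=\ip{m_k(t)}{m_l(t)}$. Given $k_\circ$, the log-likelihoods thus have the same Gaussian law as $(\theta_k(t))_k$. So the posterior of $k_\circ$ has the law of $w(t)$. As $t$ decreases, this posterior satisfies $dw_k=w_k\ip{a_k-\bar a}{d\tilde B}$, where $\bar a=\sum_lw_la_l$ and $\tilde B$ is the innovation Brownian motion \cite{wonham}.

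We have $g/2\le|\Pi\varphi|\le2g$. Hence \eqref{eq:gram} gives
\[
|a_k-\bar a|\ge\frac1{|a_k|}\sum_{l\ne k}w_l\ip{a_k}{a_k-a_l}\ge c(1-w_k)|\dot\rho|^{1/2}.
\]
Let $p=1/\log\ell$. Define $\Psi$ by $\Psi''(w)=(w(1-w))^{p-1}$ and $\Psi(0)=\Psi(1)=0$. Since $\int_0^1\Psi''\le4/p$, we have $-4w/p\le\Psi(w)\le0$, and so $\sum_k\Psi(w_k)\in[-4/p,0]$. It\^o's formula, with localization and monotone convergence, gives
\[
\E\int_{t_1}^T\sum_k\big(w_k(1-w_k)\big)^{1+p}|\dot\rho|\,dt\le C/p .
\]
The first claim follows from $\mu\le1/\ell+e\mu^{1+p}$ and $\int_{t_1}^T|\dot\rho|\le400\ell$.

If $\ell<n^8$, the second claim follows with $W=\emptyset$. Otherwise $\log N\ge\ell/2$, and we use the usual random coding argument. Put $\tilde\rho=\alpha h\operatorname{tr}(\Pi\Gamma)$. This function and its derivative are within constant factors of $\rho$ and $\dot\rho$. By \eqref{eq:gram}, $\ip{m_k}{m_l}=\tilde\rho\,\mathbf 1_{k=l}+O(1)$. Let
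\[
W=\{t\in[t_1,T]:|\tilde\rho(t)-2\log N|\le\ell^{3/4}\}.
\]
On $W$, Lemma~\ref{lem:signal}(a) gives $|\dot\rho|\ge c\lambda\ell/n$. So $W$ is an interval of length at most $Cn\ell^{-1/4}/\lambda\le C/\xi$.

Fix $t\notin W$. Given $k_\circ$, the variable $\theta_{k_\circ}$ is Gaussian with mean $\tilde\rho/2+O(1)$ and variance $O(\ell)$. It lies within $\ell^{3/4}/4$ of $\tilde\rho/2$, except with probability $Ce^{-c\sqrt\ell}$.
\begin{itemize}
\item If $\tilde\rho<2\log N-\ell^{3/4}$, then \eqref{eq:Z} with $a=\sqrt\ell$ gives $\E w_{k_\circ}\le Ce^{-c\sqrt\ell}$. Also $\E\mu^2\le\E\sum_kw_k^2=\E w_{k_\circ}$.
\item If $\tilde\rho>2\log N+\ell^{3/4}$, then $\E\sum_{l\ne k_\circ}e^{\theta_l}=\E\sum_{l\ne k_\circ}e^{\ip{m_l}{m_{k_\circ}}}\le CN$ gives $\E(1-w_{k_\circ})\le Ce^{-c\sqrt\ell}$. Also $\mu\le1-w_{k_\circ}$.
\end{itemize}
In both cases $\E\mu(t)\le Ce^{-c\sqrt\ell}$, which proves the second claim.
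\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
\emph{Step 1: both samplers lock in.}
For $t\ge t_*$ and $k\ne l$, \eqref{eq:gram} and Lemma~\ref{lem:signal}(b) give, for either training set,
\[
|E_t(u^{(k)}-u^{(l)})|\ge\sqrt{(2-4/\ell)(1-\varepsilon^2)\rho(t)}-2R\varepsilon\sqrt{hS(t)}\ge\sqrt{\rho(t)} .
\]
So Lemma~\ref{lem:lock} applies to both. Let $D(t)=\max_k|\theta_k'(t)-\theta_k(t)|$. It suffices to show that $D(t_1)\le1$. Indeed, every ratio of weights then changes by a factor of at most $e^2<9$, so the two indices of weight at least $0.9$ coincide.

\emph{Step 2: the direct effect of the images.}
With probability at least $1-Ce^{-\ell}$, we have $|zx_k|\le|x_k|(\sqrt n+2\sqrt\ell)$ for all $k$. Since $m_k'-m_k=Me_1x_k^T$, the bounds \eqref{eq:sizes} and \eqref{eq:image} give, for all $k$ and $t\in[t_1,T]$,
\[
|\hat\theta_k'(t)-\hat\theta_k(t)|+\int_t^T\max_l\big|\ip{m_k'(t)}{\dot m_l'(s)}-\ip{m_k(t)}{\dot m_l(s)}\big|\,ds\le\beta:=C\varepsilon n^{3/2}\ell .
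\]
In particular, $D(T)\le\beta<1$.

\emph{Step 3: amplification.}
Work on the maximal subinterval of $[t_1,T]$ ending at $T$ on which $D\le1$. Along the segment from $\theta$ to $\theta'$, every weight stays within a factor $e^2$ of its initial value. Differentiating the weights along this segment gives $|w_l'-w_l|\le CD\,w_l(1-w_l)$. Subtracting the two versions of \eqref{eq:volterra} and using \eqref{eq:diag}, we obtain
\begin{equation}\label{eq:D}
D(t)\le\beta+Chg(t)\int_t^TA(t,s)\,g(s)\big(\mu(s)+1/\ell\big)D(s)\,ds .
\end{equation}
Define
\[
\nu=\mu\mathbf 1_W+(\log n)\big(\mu\mathbf 1_{W^c}+1/\ell\big),\qquad
\Lambda=\int_{t_1}^T\nu|\dot\rho|,\qquad H(t)=\int_t^Tg\nu D .
\]
Suppose $D\le\beta_1+ChgH$ on an interval ending at $T$. Then $-\dot H\le\beta_1g\nu+C\nu|\dot\rho|H$, so $H(t)\le\beta_1e^{C\Lambda}\int_t^Tg\nu$. By \eqref{eq:sizes} and $\nu\le2\log n$, on that interval
\begin{equation}\label{eq:gronwall}
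D\le C\beta_1n^2\ell\,e^{C\Lambda}.
\end{equation}

We apply this twice. If $t\ge\inf W$ and $s\ge t$ lies in $W$, then $t\in W$ and $A(t,s)\le C$. So \eqref{eq:D} gives \eqref{eq:gronwall} with $\beta_1=\beta$ for all $t\ge\inf W$, and for all $t$ if $W$ is empty. If $t<\inf W$, the part of \eqref{eq:D} coming from $s\in W$ is at most $Cn^2\ell\sup_WD$. So \eqref{eq:gronwall} applies everywhere with $\beta_1=C\beta(n^2\ell)^2e^{C\Lambda}$. Altogether,
\[
D\le Cn^8\ell^4e^{-n/4+C\Lambda}.
\]
If $\Lambda\le cn$ with $c$ small, this is at most $\frac12$, and by continuity it holds down to $t_1$. Lemma~\ref{lem:undecided} gives $\E\Lambda\le C(\log\ell+\log^2n)$ under the mixture law. Markov's inequality now bounds the total failure probability by
\[
C(\log\ell+\log^2n)/n+Ce^{-\ell}\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{pf:converse}

\begin{proof}
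We may assume that $N$ is large, so $n\le\log\ell$ and $\log N\ge\ell/2$. For each $k$, stack $x_k$, $x_k'$ and the nonzero rows of $v_k$ into an $(n+1)\times h$ matrix. With probability at least $1-e^{-\ell}$, these matrices satisfy \eqref{eq:gram} with $I$ in place of $\Pi$. Fix such a realization. Then \eqref{eq:diag} and Lemma~\ref{lem:lock} apply to both training sets. Primes now refer to $X'$.

\emph{Step 1: a grid of times.}
By \eqref{eq:sizes}, the curve $\sqrt h\,M_t$ has length at most $Cn^{3/2}\sqrt\ell$ on $[t_1,T]$. Cut it into $\lceil\ell^3\rceil$ pieces of equal length, and call their endpoints grid times. With probability at least $1-Ce^{-\ell}$, we have $|z(u^{(k)})^T|\le Cn\sqrt{h\ell}$ for all $k$ and both sets. Note that
\[
\theta_k=\ip{M}{z(u^{(k)})^T}-\tfrac12|m_k|^2+\ip{m_k}{z_t-z},\qquad |\dot z_t|\le C\sqrt h\,|\dot M| .
\]
Hence $\theta_k$ and $\hat\theta_k$ vary by at most $Cn^3\ell^{-2}\le1$ on each piece. Apply \eqref{eq:Z} at the grid times with $a=\log^2\ell$. With probability at least $1-C/\ell$, for both sets,
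\[
\log Z(t)\ge\log N-\log^2\ell-1\qquad\text{for all }t\in[t_1,T].
\]

\emph{Step 2: the selected sample is nearly extreme.}
Let $k=K(X)$, and let $\sigma$ be the largest $t\in[t_1,T]$ with $w_k(t)\ge1/\ell$. It exists because $w_k(t_1)\ge0.9$. Since $w_k<1/\ell$ on $(\sigma,T]$, equations \eqref{eq:volterra}, \eqref{eq:diag} and \eqref{eq:sizes} give
\[
|\theta_k(\sigma)-\hat\theta_k(\sigma)|\le Cn\log n .
\]
Also $\theta_k(\sigma)\ge\log Z(\sigma)-\log\ell$. So at some grid time $t$ we have $\hat\theta_k(t)\ge a_0:=\log N-3\log^2\ell$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:extreme}
\frac{\ip{m_k(t)}{z}}{|m_k(t)|}\ge\frac{a_0}{|m_k(t)|}+\frac{|m_k(t)|}2\ge\sqrt{2a_0}.
\end{equation}
The same holds for $m_k'$ with $k=K(X')$, at some grid time $t'$.

\emph{Step 3: no index is extreme for both sets.}
Fix $k,t,t'$, and let $r$ be the cosine of the angle between $m_k(t)$ and $m_k'(t')$. Let $P$ be the projection of $\R^h$ onto the orthogonal complement of the rows of $u^{(k)}$. Then $m_k(t)P=0$, whereas $m_k'(t')P=M_{t'}e_1(Px_k')^T$. Near-orthogonality gives $|Px_k'|^2\ge\alpha h/2$. By Lemma~\ref{lem:signal}(b),
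\[
1-r^2\ge\frac{|m_k'(t')P|^2}{|m_k'(t')|^2}\ge c\,\frac{|E_{t'}e_1|^2}{S(t')}\ge\frac{c\,4^{-n}}n .
\]
For standard Gaussian $z$, the sum of the two normalized inner products has variance $2(1+r)$. So both satisfy \eqref{eq:extreme} with probability at most
\[
e^{-2a_0/(1+r)}\le\exp\big(-a_0-c\,a_04^{-n}/n\big).
\]
Summing over $k$ and over pairs of grid times gives at most
\[
C\ell^6\exp\big(3\log^2\ell-c\,\ell^{\eta}/\log\ell\big)\le C/\ell .
\]
By Step 2, $K(X)\ne K(X')$ outside an event of probability at most $C/\ell$.
\end{proof}

\end{document}
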